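# On the hardness of reducing the number of dual infeasibilities in unique sink orientations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive semi-smooth Newton method of Hungerländer, Júdice and Rendl solves a Linear Complementarity Problem (LCP) with a P-matrix of order $n$ by moving through primal feasible active sets and decreasing the number $m$ of negative multipliers. We ask how far $m$ can be decreased without doing the work of an exact solve. The question is studied for unique sink orientations, the abstract sign patterns on which the convergence proof of the method rests.

An explicit reduction shows that, for every fixed $0<\varepsilon<1/2$, finding a primal feasible set with $m\le n-n^{1/2+\varepsilon}$ is polynomially equivalent to finding the solution. Together with a recent lower bound for the exact problem, this shows that $n^{\Omega(\log n)}$ oracle calls are needed, even with randomization. The best previous bound of this kind applies to $m\le n^\theta$ with $\theta<1$. For acyclic orientations we obtain the same conclusions for $m\le n/2-n^\varepsilon$. When all Newton updates have at most $n^\gamma$ active indices, with $1/2<\gamma<1$, we determine the exact exponent of the number of inactive indices that a primal feasible set found with polynomially many calls can be guaranteed to have. The orientations we construct are not claimed to arise from matrices.

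**Key words.** linear complementarity problem, semismooth Newton methods, merit function, unique sink orientation, hardness of approximation.

## 1 Introduction

Let $Q$ be an $n\times n$ P-matrix and $q\in\mathbb R^n$. The Linear Complementarity Problem (LCP)

$$\alpha=Qx+q,\qquad x^\top\alpha=0,\qquad x\ge 0,\ \alpha\ge 0 \tag{1}$$

then has exactly one solution [4]. The semi-smooth Newton method (SN-method) [8] looks for its active set by repeatedly solving a linear system and changing the status of all indices with a wrong sign. This iteration may cycle.

Building on [10], Hungerländer, Júdice and Rendl [9] obtain finite termination by keeping $x$ nonnegative and forcing a decrease of the number $m$ of negative multipliers. They call $m$ the Cardinal Dual Infeasibility (CDI) merit function. Whenever a cheap step fails to decrease it, a smaller LCP is solved recursively.

The merit function starts at a value of at most $n$ and has to reach $0$. One might expect the first part of this descent to be cheap and only the last few infeasibilities to be difficult. This suggests the following question.

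*How small can the CDI merit function be made without essentially solving the problem?*

The convergence proof in [9] uses only the signs of the variables and the unique solvability of all subproblems. It is therefore valid for every Unique Sink Orientation (USO) of the $n$-cube [13, 14], and we study the question in this generality. Without primal feasibility some progress is free: a random active set has on average $n/2$ infeasibilities, primal and dual ones counted together as in [11]. With primal feasibility, even reaching $m\le 0.99\,n$ turns out to be as hard as reaching $m=0$. More precisely, we prove the following for every fixed, sufficiently small $\varepsilon>0$.

- For USOs, finding a primal feasible set with $m\le n-n^{1/2+\varepsilon}$ is polynomially equivalent to finding the solution, and requires $n^{\Omega(\log n)}$ evaluations of the orientation (Theorems 6 and 7).
- For acyclic USOs the same holds for $m\le n/2-n^\varepsilon$ (Theorem 9).
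- For USOs in which every SN-update has at most $n^\gamma$ active indices, with $1/2<\gamma<1$, random guessing finds a primal feasible set with $\lfloor n^{1-\gamma}/3\rfloor$ inactive indices. Reaching $n^{1-\gamma+\varepsilon}$ inactive indices requires $n^{\Omega(\log n)}$ evaluations (Theorem 10).

The reductions are deterministic and elementary. The lower bounds combine them with the bound for the exact problem in [5]. They concern algorithms that work for all orientations in the stated class. They do not exclude a faster algorithm that exploits further properties of P-matrices.

In Section 2 we describe the model and review earlier work. Section 3 contains the reduction and the main theorem. Acyclic orientations are treated in Section 4 and the sharp bound in Section 5. Section 6 lists what remains open.

**Notation:** We write $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, and $L=\lceil\log_2 n\rceil$. The inactive set belonging to an active set $\mathcal A\subseteq\mathcal N$ is $\mathcal I=\mathcal N\setminus\mathcal A$. The symmetric difference of sets is denoted by $\triangle$. The $i$-th smallest element of a finite set of integers has *rank* $i$ in that set.

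## 2 The Recursive SN-Method on Unique Sink Orientations

In this section we isolate the property of (1) that the recursive SN-method relies on, and we collect the known bounds.

### 2.1 Basic Notation and Description

As in [9], let $[x,\alpha]=\mathrm{KKT}(\mathcal A)$ denote the solution of $\alpha=Qx+q$ with $x_{\mathcal A}=0$ and $\alpha_{\mathcal I}=0$. The SN-method replaces $\mathcal A$ by

$$\Phi(\mathcal A)=\{i\in\mathcal A:\alpha_i\ge0\}\cup\{i\in\mathcal I:x_i\le0\}. \tag{2}$$

The next lemma goes back to Stickney and Watson [13]. We include a proof that also covers degenerate problems.

**Lemma 1** *If $Q$ is a P-matrix, then the map (2) has the following property:*

$$\text{for all }\mathcal A\ne\mathcal B\text{ there is } i\in\mathcal A\triangle\mathcal B\text{ with } i\notin\Phi(\mathcal A)\triangle\Phi(\mathcal B). \tag{3}$$

*Proof.* Let $[x,\alpha]=\mathrm{KKT}(\mathcal A)$ and $[y,\beta]=\mathrm{KKT}(\mathcal B)$. If $x=y$, then $\alpha=\beta$, and all four vectors vanish on $\mathcal A\triangle\mathcal B$. Every index of this set then lies in both $\Phi(\mathcal A)$ and $\Phi(\mathcal B)$.

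If $x\ne y$, then $(x_i-y_i)(\alpha_i-\beta_i)>0$ for some $i$, because a P-matrix reverses the sign of no nonzero vector [4]. This forces $i\in\mathcal A\triangle\mathcal B$, say $i\in\mathcal A\setminus\mathcal B$, and then $y_i\alpha_i<0$. So $i$ lies in both $\Phi(\mathcal A)$ and $\Phi(\mathcal B)$ if $\alpha_i>0$, and in neither if $\alpha_i<0$. ∎

We call any map $\Phi:2^{\mathcal N}\to2^{\mathcal N}$ satisfying (3) an **update map** of order $n$. It orients the $n$-cube by directing an edge from $\mathcal A$ to $\mathcal A\triangle\{i\}$ whenever $i\in\mathcal A\triangle\Phi(\mathcal A)$. By Szabó and Welzl [14], the orientations obtained in this way are exactly the USOs, that is, those in which every face has a unique sink. In particular $\Phi$ has exactly one fixed point, its **solution**. We call $\Phi$ **acyclic** if the orientation has no directed cycle.

An algorithm has access to $\Phi$ through **evaluations** $\mathcal A\mapsto\Phi(\mathcal A)$. For an LCP, one evaluation amounts to solving one linear system.

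A set $\mathcal A$ is **primal feasible** if $\Phi(\mathcal A)\subseteq\mathcal A$, and its **CDI merit value** is

$$m(\mathcal A)=|\mathcal A\setminus\Phi(\mathcal A)|.$$

For an LCP these are the notions of [9], except that indices with $x_i=0$ are required to be active. This is no restriction, since moving them to $\mathcal A$ does not change $(x,\alpha)$. For every primal feasible set we have

$$n-m(\mathcal A)=|\mathcal I|+|\Phi(\mathcal A)|. \tag{4}$$

The recursive SN-method can be run on any update map. From a primal feasible set $\mathcal A$ it passes to $\mathcal B=\Phi(\mathcal A)$ and repeats $\mathcal B\leftarrow\mathcal B\cup\Phi(\mathcal B)$ until $\mathcal B$ is primal feasible. If $m$ has not decreased, there are two possibilities.

- If $m(\mathcal A)=1$, the single infeasible index is inactive in the solution and is fixed accordingly. This follows by applying (3) to $\mathcal A$ and the solution.
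- If $m(\mathcal A)>1$, a nonempty set $\mathcal A_0$ with $|\mathcal A_0|<m(\mathcal A)$ is kept active and the remaining subproblem is solved. The result is primal feasible and has merit value at most $|\mathcal A_0|$.

The sizes of the multipliers enter [9] only through the choice of $\mathcal A_0$ and play no role in the convergence proof.

### 2.2 Review of Known Bounds

Schurr and Szabó [12] show that deterministic algorithms need $\Omega(d^2/\log d)$ evaluations to solve an update map of order $d$. Batziou et al. [2] raise this to $\Omega(d^3/\log d)$. The following superpolynomial bound is the only hardness result that we use.

**Theorem 2 ([5])** *There is a constant $c>0$ such that, for all sufficiently large $d$, every randomized algorithm that finds the solution of each acyclic update map of order $d$ with probability at least $2/3$ makes at least $\exp(c\ln^2 d)$ evaluations in the worst case.*

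The closest result to ours is also in [5]. For each fixed $\theta<1$, a bound of the same form holds for finding a set with at most $n^\theta$ infeasibilities, whether it is primal feasible or not.

The range $n^\theta$ is also what copying achieves. In a direct sum of $n/d$ copies of an instance of order $d$, a set with fewer than $n/d$ infeasibilities solves one of the copies. This argument stops short of a constant fraction of $n$, because one wrong index spoils a whole copy. For primal feasible sets we move from $n^\theta$ to $n-n^{1/2+\varepsilon}$.

Our construction has several precedents. It proceeds in rounds, and later rounds do not influence earlier ones, as in the product construction of [12]. Representing one coordinate by a block of cube coordinates also occurs in the reduction from grids to cubes in [3]. The rule in Subsection 3.2 adapts an idea from hat guessing games on complete bipartite graphs [1, 6]: the guesses of one side leave so few candidates that the other side can cover them all.

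## 3 Hardness of Reducing the CDI Merit Function

We are given an update map $\Psi$ on $\mathcal D=\{1,\dots,d\}$. We construct an update map $\Phi$ on $\mathcal N$ for which every primal feasible set with $n-m$ sufficiently large reveals the solution of $\Psi$. Subsection 3.1 describes the construction in terms of a block rule, Subsection 3.2 supplies the rule, and Subsection 3.3 draws the conclusions.

### 3.1 Encoding an Update Map

We split the indices into $d$ blocks, one for each $j\in\mathcal D$, and read from each block whether $j$ is meant to be active. Usually only a small part of a block has to be read. If this happens in all blocks, primal feasibility will force the decoded set to solve $\Psi$. Otherwise at least half of some block has been used up. We then collect the unread indices and start again, so that spoiling one block does not dispose of the others.

A **block rule** is defined on blocks with positions $1,\dots,2h$, for $1\le h\le n/2$. To each set $Z$ of inactive positions it assigns

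- a set $R(Z)$ of *read* positions,
- a bit $b(Z)$, and
- two sets $W_0(Z),W_1(Z)\subseteq R(Z)$.

The set $W_\tau(Z)$ contains the positions that are told to be active when the bit ought to be $\tau$. For all $Z,Z'$ and $\tau\in\{0,1\}$ we require:

**(B1)** If $Z'\cap R(Z)=Z\cap R(Z)$, then $R$, $b$, $W_0$ and $W_1$ take the same values at $Z$ and $Z'$.

**(B2)** If $Z'\cap R(Z)\ne Z\cap R(Z)$, then some position $p\in(Z\triangle Z')\cap R(Z)\cap R(Z')$ satisfies $p\notin W_\tau(Z)\triangle W_\tau(Z')$.

**(B3)** If $|R(Z)|<h$ and $Z\cap W_\tau(Z)=\emptyset$, then $b(Z)=\tau$.

Given a block rule, we define $\Phi$ by the procedure in Table 1. One pass through its loop is a *round*. A round is *short* if it stops the procedure in Step 5.

---

**Encoding of $\Psi$**

**Input:** An active set $\mathcal A\subseteq\mathcal N$. **Output:** The set $\Phi(\mathcal A)$.

Set $P\leftarrow\mathcal N$ and $F\leftarrow\emptyset$. While $|P|\ge2d$:

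1. Set $h=\lfloor |P|/(2d)\rfloor$. Cut the $2dh$ smallest elements of $P$ into $d$ consecutive blocks of length $2h$.
2. Let $Z_j$ be the set of positions in block $j$ that hold an element of $\mathcal I$. Set $U=\{j\in\mathcal D:b(Z_j)=1\}$.
3. Evaluate $\Psi(U)$. Set $\tau_j=1$ if $j\in\Psi(U)$, and $\tau_j=0$ otherwise.
4. For each $j$, add the indices at the positions $W_{\tau_j}(Z_j)$ to $F$, and delete the indices at the positions $R(Z_j)$ from $P$.
5. If $|R(Z_j)|<h$ for all $j$, leave the loop.

Return $\Phi(\mathcal A)=F$.

---

Table 1: Description of the encoded map $\Phi$.

Each index is read at most once, and it can enter $F$ only in the round in which it is read. We say that $\mathcal A$ **reveals** the solution of $\Psi$ if the set $U$ of the last round is that solution.

**Lemma 3** *For every update map $\Psi$ and every block rule the following holds.*

a) ***Number of rounds:*** *There are at most $4dL$ rounds, and hence at most $4d^2L$ blocks in total.*

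b) ***Unique sinks:*** *$\Phi$ is an update map.*

c) ***Decoding:*** *If $\mathcal A$ is primal feasible and does not reveal the solution of $\Psi$, then fewer than $2d$ indices remain unread.*

*Proof.* a) A round that is not short deletes at least $h\ge|P|/(4d)$ indices from $P$. If round $t$ is carried out, we therefore have
$$2\le n\left(1-\tfrac1{4d}\right)^{t-1}\le ne^{-(t-1)/(4d)}.$$
This gives $t\le 1+4d\ln(n/2)\le4dL$.

b) Let $\mathcal A\ne\mathcal B$. Suppose first that no index of $\mathcal A\triangle\mathcal B$ is read in the run for $\mathcal A$. By (B1) the two runs agree round by round. So $\Phi(\mathcal A)=\Phi(\mathcal B)$ and (3) holds.

Otherwise consider the first round in which the run for $\mathcal A$ reads an index of $\mathcal A\triangle\mathcal B$. By (B1) all earlier rounds agree. Hence this round is also carried out for $\mathcal B$, with the same blocks. We mark the quantities of the run for $\mathcal B$ with a prime and select a block $j$.

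*Case 1: $U=U'$.* We take a block $j$ in which an index of $\mathcal A\triangle\mathcal B$ is read for $\mathcal A$. Since $\Psi(U)=\Psi(U')$, we have $\tau_j=\tau_j'$.

*Case 2: $U\ne U'$.* Property (3) of $\Psi$ gives $j\in U\triangle U'$ with $\tau_j=\tau_j'$. Since $b(Z_j)\ne b(Z_j')$, condition (B1) shows that $Z_j$ and $Z_j'$ differ on $R(Z_j)$.

In both cases (B2) applies to $Z_j$, $Z_j'$ and $\tau=\tau_j=\tau_j'$. The index at the resulting position lies in $\mathcal A\triangle\mathcal B$ and is read in this round in both runs. It enters $F$ in both runs or in neither. This proves (3).

c) Primal feasibility means that $F$ contains no inactive index. So $Z_j\cap W_{\tau_j}(Z_j)=\emptyset$ for every block of every round. If the last round were short, (B3) would give $b(Z_j)=\tau_j$ for all $j$, which is $U=\Psi(U)$. Hence the loop ends because $|P|<2d$. ∎

### 3.2 The Elimination Rule

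In view of (4) and Lemma 3c), we need a block rule that reads few inactive positions and has small sets $W_0$ and $W_1$. At the same time, avoiding $W_\tau$ has to force the bit to be $\tau$. We achieve this with two halves of the block. For $\tau=0$ the first half restricts the second, and for $\tau=1$ the second half restricts the first.

Fix an integer $r\ge2$ and put $k=rL$. The two halves are $X=\{1,\dots,h\}$ and $Y=\{h+1,\dots,2h\}$.

We read $X$ from the left up to and including its first inactive position $\xi$. If there is none, we read all of $X$, and $\xi$ is undefined. We read $Y$ from the left up to and including its $k$-th inactive position, or all of $Y$ if there are fewer than $k$. This defines $R(Z)$.

Let $\eta_1<\dots<\eta_s$, with $s\le k$, be the inactive positions read in $Y$. They successively eliminate elements of $X$. We put $S_0=X$ and

$$S_i=S_{i-1}\setminus\{p\in S_{i-1}:\text{ the rank of }p\text{ in }S_{i-1}\text{ is congruent to }\eta_i\bmod r\},\qquad i=1,\dots,s.$$

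For a read position $p\in Y$, let $i(p)\in\{0,\dots,k-1\}$ be the number of inactive positions of $Y$ before $p$. The rule is completed as follows.

- The bit $b(Z)$ is $1$ if $\xi$ is defined and $\xi\notin S_s$, and $0$ otherwise.
- The set $W_0(Z)$ consists of the read positions $p\in Y$ for which $\xi$ is defined, lies in $S_{i(p)}$, and has a rank in $S_{i(p)}$ congruent to $p$ modulo $r$. These are the positions that would eliminate $\xi$.
- The set $W_1(Z)$ is $S_k\cap R(Z)$ if $s=k$, and empty otherwise. These are the read positions that survive all $k$ eliminations.

**Example 1** *Take $h=9$, $r=3$ and, for illustration only, $k=2$. For $Z=\{5,11,13\}$ we have $\xi=5$, $S_1=\{1,3,4,6,7,9\}$ and $S_2=\{3,4,7,9\}$. Hence $b(Z)=1$, $W_0(Z)=\{11\}$ and $W_1(Z)=\{3,4\}$. The set $Z$ avoids $W_1(Z)$ but not $W_0(Z)$.*

**Lemma 4** *The elimination rule satisfies (B1)–(B3). Moreover, for all $Z$ and $\tau$,*

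$$|Z\cap R(Z)|\le k+1,\qquad |W_\tau(Z)|\le \frac{|R(Z)|}{r}+k. \tag{5}$$

*Proof.* Condition (B1) holds because the rule inspects only read positions.

For (B2), say that a half *differs* if it contains a position of $(Z\triangle Z')\cap R(Z)$. By assumption at least one half differs. In a differing half, the first position of $Z\triangle Z'$ is read for $Z$. It is preceded by the same inactive positions for $Z$ and $Z'$, so it is read for $Z'$ too. In a half that does not differ, the read positions and their status are the same for $Z$ and $Z'$.

*Case 1: $\tau=0$.* If $X$ differs, its first differing position satisfies (B2), since $W_0$ is always a subset of $Y$. Otherwise $\xi$ is the same for $Z$ and $Z'$, or undefined for both. We then take the first differing position $p$ of $Y$. The number $i(p)$ and the set $S_{i(p)}$ depend only on the positions of $Y$ before $p$. So $p$ lies in both $W_0(Z)$ and $W_0(Z')$ or in neither.

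*Case 2: $\tau=1$.* If $Y$ differs, its first differing position satisfies (B2), since $W_1$ is always a subset of $X$. Otherwise $s$ and the sets $S_i$ are the same for $Z$ and $Z'$. The first differing position of $X$ then lies in both $W_1(Z)$ and $W_1(Z')$ or in neither.

For (B3), assume $|R(Z)|<h$. Then neither half is read completely, so $\xi$ is defined and $s=k$. If $b(Z)=1$, then $\xi$ is eliminated by some $\eta_i$. Since $i(\eta_i)=i-1$, we get $\eta_i\in Z\cap W_0(Z)$. If $b(Z)=0$, then $\xi\in S_k$, and so $\xi\in Z\cap W_1(Z)$. Thus $Z\cap W_\tau(Z)=\emptyset$ implies $b(Z)=\tau$.

The first bound in (5) is immediate. The read positions of $Y$ with a given value of $i(p)$ form an interval, and those in $W_0(Z)$ lie in one residue class modulo $r$. An interval of length $\ell$ thus contributes at most $\ell/r+1$ positions to $W_0(Z)$. There are at most $k$ intervals, which proves the bound for $W_0$.

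Finally, the $i$-th elimination removes at least $|S_{i-1}|/r-1$ elements, so
$$|S_i|-r\le\left(1-\tfrac1r\right)\bigl(|S_{i-1}|-r\bigr).$$
If $s=k$, this gives $|S_k|-r<e^{-k/r}n=e^{-L}n<1$. Hence $|W_1(Z)|\le r\le k$. ∎

### 3.3 The Main Result

We now add up (5) over all blocks.

**Lemma 5** *Let $\Phi$ be the encoding of $\Psi$ by the elimination rule with parameter $r\ge2$.*

a) *Every $\mathcal A\subseteq\mathcal N$ satisfies $|\Phi(\mathcal A)|\le n/r+4d^2L^2r$.*

b) *Every primal feasible set with $|\mathcal I|\ge7d^2L^2r$ reveals the solution of $\Psi$.*

*Proof.* There are at most $4d^2L$ blocks, and at most $n$ positions are read in total. Since $k=rL$, the second bound in (5) gives a).

Let $\mathcal A$ be a primal feasible set that does not reveal the solution. By Lemma 3c) and the first bound in (5),
$$|\mathcal I|<4d^2L(k+1)+2d\le7d^2L^2r,$$
where we used $k+1\le\frac32rL$ and $2d\le d^2L^2r$. This proves b). ∎

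Balancing the two bounds leads to the following result.

**Theorem 6** *For every update map $\Psi$ of order $d$ and every $n\ge2$ there is an explicit update map $\Phi$ of order $n$ such that every primal feasible set $\mathcal A$ with*

$$m(\mathcal A)\le n-10\,dL\sqrt n \tag{6}$$

*reveals the solution of $\Psi$. Evaluating $\Phi$, or recovering the solution from such a set, takes at most $4dL$ evaluations of $\Psi$ and time polynomial in $n$.*

*Proof.* If $\sqrt n\le4dL$, no set satisfies (6), and we may use the elimination rule with $r=2$. Otherwise we take $r=\lceil\sqrt n/(4dL)\rceil$, so that $2\le r\le\sqrt n/(2dL)$. By (4) and Lemma 5, a primal feasible set that does not reveal the solution satisfies
$$n-m(\mathcal A)\le \frac nr+11d^2L^2r\le4dL\sqrt n+\frac{11}{2}\,dL\sqrt n<10\,dL\sqrt n .$$
The remaining statements follow from Table 1 and Lemma 3. ∎

**Remark 1** *Keep any set $\mathcal A_0$ active and solve the remaining subproblem of $\Phi$. If at least $10\,dL\sqrt n$ indices are left free, the result satisfies (6). So every recursive call of this kind solves $\Psi$, no matter how $\mathcal A_0$ is chosen.*

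**Theorem 7** *Fix $0<\varepsilon<1/2$. Consider the problem of finding, for an update map of order $n$, a primal feasible set with*
$$m(\mathcal A)\le n-n^{1/2+\varepsilon}.$$

a) *This problem is polynomially equivalent to finding the solution of an update map. This holds both for maps given by an oracle and for maps given by a Boolean circuit.*

b) *In the oracle model, every randomized algorithm that succeeds with probability at least $2/3$ on each update map makes $n^{\Omega(\log n)}$ evaluations in the worst case. The implied constant depends on $\varepsilon$.*

*Proof.* a) The solution is primal feasible and has $m=0$, which gives one direction. For the other, let $\Psi$ have order $d$. Choose $n$, polynomially bounded in $d$, with $10dL\le n^\varepsilon$, and apply Theorem 6. If $\Psi$ is given by a circuit, Table 1 yields a circuit for $\Phi$ in polynomial time.

b) For large $n$ put $d=\lfloor n^\varepsilon/(10L)\rfloor$. By Theorem 6, an algorithm making $T$ evaluations solves every update map of order $d$ with at most $4dL(T+1)$ evaluations and with probability at least $2/3$. Theorem 2 gives $4dL(T+1)\ge\exp(c\ln^2d)$. Since $\ln d=(\varepsilon-o(1))\ln n$, the bound follows. ∎

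Part b) applies to the recursive SN-method on update maps, with any rule for the sets $\mathcal A_0$ and for the starting sets of the recursive calls. By Lemma 1, the circuit version in part a) is at least as hard as solving an LCP with a P-matrix and rational data.

## 4 Extension to Acyclic Orientations

We do not know whether the elimination rule preserves acyclicity. In this section we use a simpler rule that does, at the price of a threshold near $n/2$.

The **parity rule** reads a block from the left up to and including its first inactive position, or completely if there is none. The bit $b(Z)$ is this position modulo $2$, and $0$ if $Z=\emptyset$. We put
$$W_\tau(Z)=\{p\in R(Z):p\not\equiv\tau \bmod 2\}.$$

Condition (B1) is clear, and (B2) holds with the first position of $Z\triangle Z'$. If $|R(Z)|<h$, an inactive position is read. If it avoids $W_\tau(Z)$, it has parity $\tau$, which proves (B3). Since $R(Z)$ is an interval, we also have

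$$|Z\cap R(Z)|\le1,\qquad|W_\tau(Z)|\le\tfrac12\bigl(|R(Z)|+1\bigr). \tag{7}$$

**Lemma 8** *If $\Psi$ is acyclic, then so is its encoding $\Phi$ by the parity rule.*

*Proof.* Suppose that there is a directed cycle. Each of its steps changes one index to the status prescribed by $\Phi$. We show by induction on $t$ that no step changes an index that is read in round $t$.

Assume this for all earlier rounds. By (B1) these rounds are the same for all sets on the cycle. If the procedure continues after them, round $t$ has the same blocks for all these sets. By (B1), a step can change the set $U$ of round $t$ only if it changes a read position $p$ of some block $j$. It then affects only the bit of that block.

*Case 1: $p$ becomes inactive.* Then $p\notin W_{\tau_j}(Z_j)$, so $p$ has parity $\tau_j$. It becomes the first inactive position, and the new bit is $\tau_j$.

*Case 2: $p$ becomes active.* Then $p$ was the first inactive position and belonged to $W_{\tau_j}(Z_j)$. So the old bit was different from $\tau_j$.

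In both cases $U$ either stays the same or moves along a directed edge of $\Psi$. Since $\Psi$ is acyclic, $U$ is constant along the cycle, and so are the $\tau_j$.

Now suppose that some step changes a read position of block $j$. Let $p$ be the smallest position of this block that changes anywhere on the cycle. The positions before $p$ never change. They are all active, because a position not smaller than $p$ is read at some point. So $p$ is read throughout the cycle, and its prescribed status depends only on its parity and on $\tau_j$. Hence $p$ can change in only one direction, which is impossible on a cycle. This completes the induction.

All steps of the cycle therefore change unread indices. These never belong to $\Phi(\mathcal A)$, so every step makes an index inactive. This is again impossible on a cycle. ∎

**Theorem 9** *Fix $0<\varepsilon<1$. For acyclic update maps of sufficiently large order $n$, finding a primal feasible set with*
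$$m(\mathcal A)\le \frac n2-n^\varepsilon$$
*is polynomially equivalent to finding the solution. Every randomized algorithm that succeeds with probability at least $2/3$ on each acyclic update map makes $n^{\Omega(\log n)}$ evaluations in the worst case.*

*Proof.* Encode an acyclic update map $\Psi$ of order $d$ by the parity rule. By Lemmas 3 and 8 the result is an acyclic update map. Let $\mathcal A$ be a primal feasible set that does not reveal the solution of $\Psi$. Lemma 3 and (7) give
$$|\mathcal I|<4d^2L+2d,\qquad|\Phi(\mathcal A)|\le \frac n2+2d^2L.$$
By (4) we obtain $m(\mathcal A)>n/2-8d^2L$.

Both claims now follow as in the proof of Theorem 7, with $d$ and $n$ chosen so that $8d^2L\le n^\varepsilon$. For the lower bound we take $d=\lfloor(n^\varepsilon/(8L))^{1/2}\rfloor$ and use that Theorem 2 holds for acyclic maps. ∎

## 5 A Sharp Bound for Update Maps with Small Images

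We call an update map **$K$-sparse** if $|\Phi(\mathcal A)|\le K$ for all $\mathcal A$. By Lemma 5a), the hard instances of Section 3 are of this kind. For a primal feasible set of such a map, (4) shows that $n-m(\mathcal A)$ and $|\mathcal I|$ differ by at most $K$. Reducing the merit function thus amounts to finding primal feasible sets with many inactive indices. The solution itself has at least $n-K$ of them.

For this task our construction is optimal up to a factor $n^\varepsilon$. The matching algorithm is a random guess, analysed by a double count of the type used in the sampling lemma of Gärtner and Welzl [7].

**Theorem 10** *Fix $1/2<\gamma<1$ and $0<\varepsilon<\gamma$, and consider $n^\gamma$-sparse update maps of order $n$.*

a) *A uniformly random inactive set of size $\lfloor n^{1-\gamma}/3\rfloor$ gives a primal feasible set with probability at least $1/2$.*

b) *Every randomized algorithm that, on each such map, finds a primal feasible set with $|\mathcal I|\ge n^{1-\gamma+\varepsilon}$ with probability at least $2/3$ makes $n^{\Omega(\log n)}$ evaluations in the worst case.*

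*Proof.* a) Put $K=n^\gamma$ and $t=\lfloor n/(3K)\rfloor$. We may assume $t\ge1$. If $|\mathcal I|=t$ and $\mathcal A$ is not primal feasible, there is $i\in\mathcal I\cap\Phi(\mathcal A)$. Applying (3) to $\mathcal A$ and $\mathcal A\cup\{i\}$ gives $i\in\Phi(\mathcal A\cup\{i\})$. So $\mathcal I$ arises from an inactive set of size $t-1$ by adding one of at most $K$ indices determined by that set. The probability of failure is therefore at most
$$K\binom n{t-1}\Big/\binom nt=\frac{Kt}{n-t+1}\le\frac{n/3}{2n/3}=\frac12 .$$

b) Choose $\delta>0$ with $2\delta<\min\{\varepsilon,2\gamma-1\}$. Use the elimination rule with $d=\lfloor n^\delta\rfloor$ and $r=\lceil2n^{1-\gamma}\rceil$. For large $n$ we have
$$\frac nr+4d^2L^2r\le n^\gamma,\qquad 7d^2L^2r\le n^{1-\gamma+\varepsilon}.$$
By Lemma 5 the encoding of any $\Psi$ of order $d$ is $n^\gamma$-sparse, and every valid output reveals the solution of $\Psi$. The bound follows from Theorem 2 as before. ∎

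In particular, take $\gamma=1/2+\varepsilon$ with $0<\varepsilon<1/2$. On $n^\gamma$-sparse maps, a primal feasible set with $m\le n-\lfloor n^{1/2-\varepsilon}/3\rfloor$ is found with at most two evaluations on average. By (4), one with $m\le n-2n^{1/2+\varepsilon}$ requires superpolynomially many. So the exponent $1/2$ in Theorem 7 cannot be lowered by using instances that are $n^{1/2+o(1)}$-sparse.

## 6 Conclusion

In the model underlying the convergence proof of the recursive SN-method, the CDI merit function does not measure how much work is left. Decreasing it from $n$ to $n-n^{1/2+\varepsilon}$ is, up to a polynomial change of the order, as hard as decreasing it to $0$. For acyclic orientations the same is true of the value $n/2-n^\varepsilon$.

Three questions remain open.

- Our orientations need not come from matrices, and realizability is known to affect the complexity of sink finding [15]. We do not know whether a primal feasible set with $m\le n/2$ can be computed in polynomial time for every LCP with a P-matrix.
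- For general update maps, solving a subproblem of order $\lfloor\log_2n\rfloor$ by enumeration gives $m\le n-\lfloor\log_2 n\rfloor$. We do not know whether $m\le n-n^{1/2-\varepsilon}$ can be reached with polynomially many evaluations without a sparsity assumption.
- For acyclic maps we do not know whether $n/2$ is the true threshold.
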